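\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{question*}{Question}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Null}{\operatorname{Null}}
\newcommand{\tH}{\widetilde{H}}
\newcommand{\tJ}{\widetilde{J}}

\title{Mixing of Constrained Riemannian Hamiltonian Monte Carlo\\ via Cauchy Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that constrained Riemannian Hamiltonian Monte Carlo mixes
at a rate independent of condition numbers. Consider an exponential density on a
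$k$-dimensional polytope with $m$ inequalities, a $\Lambda$-warm start and error
$\epsilon$, and let $L=\max\{1,\log(\Lambda/\epsilon)\}$. Kook, Lee, Shen and
Vempala showed that $O(mk^{7/6}L^2)$ steps suffice with exact dynamics, and
$O(mk^3L^3)$ with the implicit midpoint method.

We derive both results by one argument, which uses the fact that a step of either
algorithm is a bounded holomorphic map on a complex Dikin ellipsoid. It also
improves the two bounds to $O(m(k+L)L)$ and $O(m(k+L)^{5/3}L)$.
\end{abstract}

\section{Introduction}

\paragraph{Sampling without Rounding.}
Polytopes that come from applications are often very skewed. A sampler that
measures its steps by the Hessian of a barrier adapts to this automatically. The
first example was the Dikin walk \cite{KN12}. Riemannian Hamiltonian Monte Carlo
(RHMC) \cite{GC11} instead follows curved trajectories in the same geometry, and
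its convergence on polytopes was first analyzed by Lee and Vempala \cite{LV18}.
Kook, Lee, Shen and Vempala \cite{KLSV22} introduced a constrained version,
CRHMC, which handles sparse equality constraints and runs in very high dimension.
The theorem supporting their algorithm says that its mixing rate depends neither
on the shape of the polytope nor on the steepness of the density.

\paragraph{Problem Description.}
We work in the setting of that theorem \cite[Appendix D]{KLSV22}. The target is
\begin{equation}\label{eq:target}
\pi(x)\propto e^{-f(x)},\quad f(x)=\alpha^\top x,\qquad\text{on}\quad
\mathcal M=\{x\in\R^n: A'x\ge b',\ Ax=0\}.
\end{equation}
Here $A'\in\R^{m\times n}$ has rank $n$, the rows of $A$ are independent, and
$k=\dim\Null(A)\ge1$. The polytope $\mathcal M$ is bounded, and some point of it
satisfies all the inequalities strictly. The initial distribution $\pi_0$ has
warmness $\Lambda=\sup_S\pi_0(S)/\pi(S)$. We want to bound the number of steps
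needed to come within $\epsilon$ of $\pi$ in total variation. Throughout,
$L=\max\{1,\log(\Lambda/\epsilon)\}$.

\paragraph{The Challenges of the Known Proof.}
The bounds $O(mk^{7/6}L^2)$ for the ideal chain and $O(mk^3L^3)$ for the
discretized chain are proved in \cite{KLSV22} by reduction to the companion paper
\cite{KLSV23}, whose analysis takes about forty pages. That analysis refines the
framework of \cite{LV18}, which tracks variations of Hamiltonian curves through
a matrix ODE and several smoothness parameters of the manifold. It then couples
the discretized chain to the ideal one, which requires comparing the Jacobians of
the integrator and of the flow. The rejection probability needs a further
argument.

We know of no other proof. Later work on polytopes concerns other barriers
\cite{GKV24} or other samplers \cite{CK26,GSTY26}. For the uniform distribution,
ideal RHMC has the better bound $\widetilde O(mk^{2/3})$ of \cite{LV18}, but that
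result covers neither general $\alpha$ nor the midpoint integrator.

\begin{question*}
Can the two mixing bounds be proved together, without computing the derivatives
of the metric or of the integrator?
\end{question*}

\paragraph{Our Solution: Complexify the Barrier.}
The Hessian of the logarithmic barrier is a rational function, and it stays close
to its central value on a \emph{complex} Dikin ellipsoid. After rescaling, the
Hamiltonian is therefore holomorphic and bounded by an absolute constant on a ball
of fixed radius. So is one step of either algorithm. Cauchy's inequality then
supplies every derivative bound we need, with no dependence on dimension. The
Schwarz lemma turns the symmetry of the integrator into a bound on its energy
error. The two chains are never compared with each other.

Several ingredients come from earlier work. Restricting to a convex region of
large measure on which $\alpha$ is locally small is the device of \cite{KLSV23}.
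Shifting the Gaussian velocity so that two trajectories meet is a one-shot
coupling, used for Euclidean HMC by Bou-Rabee and Eberle \cite{BE23}; a similar
matching of velocities appears in \cite{LV18}. Cauchy estimates are classical in
the study of symplectic integrators \cite{BG94,HLW06}, and were used to analyze
ODE solvers for sampling in \cite{LV17,LSV18}. Our contribution is to obtain the
whole local analysis of barrier RHMC, including the coupling map, from a single
complex bound. The only sampling result we quote is the isoperimetric inequality
of Lov\'asz and Vempala \cite{LV07}.

Section~\ref{sec:alg} defines the chains, and Section~\ref{sec:mix} states and
proves the theorems. Appendix~\ref{app:stat} checks stationarity.
Appendix~\ref{app:not} lists our notation and the facts we quote.

\section{Algorithm: Constrained RHMC}\label{sec:alg}

\subsection{Basics of CRHMC}

Let $g(x)$ be the Hessian of $-\sum_i\log(A'x-b')_i$, and let $Q$ be the
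orthogonal projection onto $\Null(A)$. The Hamiltonian of \cite{KLSV22} is
$H=H_1+H_2$, where
\[
H_1=f+\tfrac12\log\det g+\tfrac12\log\det(Ag^{-1}A^\top),\qquad
H_2=\tfrac12v^\top Wv,
\]
and $W=g^{-1}-g^{-1}A^\top(Ag^{-1}A^\top)^{-1}Ag^{-1}$. Write $z=(x,v)$,
$J_i=(\partial_vH_i,-\partial_xH_i)$ and $J=J_1+J_2$.

From the position $x$, both chains draw a fresh velocity $v\sim\Nor(0,Qg(x)Q)$ and
compute a point $\Phi_h(z)$, where $h$ is the step size.
\begin{itemize}
\item In the \emph{ideal} chain, $\Phi_h$ is the time-$h$ flow of $\dot z=J(z)$.
The chain moves to the position of $\Phi_h(z)$.
\item In the \emph{discretized} chain, $\Phi_h$ is the implicit midpoint step
\begin{equation}\label{eq:imm}
z_1=z+\tfrac h2J_1(z),\quad w=z_1+\tfrac h2J_2(w),\quad z_2=2w-z_1,\quad
\Phi_h(z)=z_2+\tfrac h2J_1(z_2).
\end{equation}
The chain moves to the position of $\Phi_h(z)$ with probability
$\min\{1,e^{H(z)-H(\Phi_h(z))}\}$, and otherwise stays at $x$.
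\end{itemize}
The \emph{lazy} version of a chain skips each step with probability $1/2$.

\subsection{Removing the Equality Constraints}

As in \cite{KLSV22}, we first pass to coordinates on $\Null(A)$.

\begin{lem}\label{lem:reduce}
Let the columns of $B\in\R^{n\times k}$ be an orthonormal basis of $\Null(A)$. The
map $(By,v)\mapsto(y,B^\top v)$ carries each chain to the corresponding chain on
$\{y:A'By\ge b'\}$, with no equality constraints and with metric
$\bar g(y)=B^\top g(By)B$.
\end{lem}

\begin{proof}
The columns of $g^{1/2}B$ and of $g^{-1/2}A^\top$ span orthogonal complements. The
projections onto these two spaces add up to $I$, which gives
$W=B(B^\top gB)^{-1}B^\top$. Under a variation $\dot g$, both
$\log\det g+\log\det(Ag^{-1}A^\top)$ and $\log\det(B^\top gB)$ have derivative
$\tr(W\dot g)$, so they differ by a constant. Hence, up to a constant,
$H_i(By,v)=\bar H_i(y,B^\top v)$, where
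\[
\bar H_1(y,u)=f(By)+\tfrac12\log\det\bar g(y),\qquad
\bar H_2(y,u)=\tfrac12u^\top\bar g(y)^{-1}u.
\]
Thus $\partial_vH_i=B\,\partial_u\bar H_i$ and
$B^\top\partial_xH_i=\partial_y\bar H_i$. So the position stays in $\Null(A)$, and
our linear map carries $J_i$ to the vector field of $\bar H_i$. It therefore
respects the flow, the equations \eqref{eq:imm} and the acceptance probability.
Finally, $B^\top v\sim\Nor(0,\bar g(y))$.
\end{proof}

The Lagrangian term in the full Hamiltonian of \cite{KLSV22} changes nothing here.
It adds to $\dot v$ a vector in the row space of $A$, which $B^\top$ annihilates.
From now on we drop the bars and work on a bounded open polytope
$K=\{x\in\R^k:a_i^\top x>b_i,\ i\le m\}$, with
\[
g(x)=\sum_{i=1}^m\frac{a_ia_i^\top}{(a_i^\top x-b_i)^2},\qquad
H_1=f+\tfrac12\log\det g,\qquad H_2=\tfrac12v^\top g^{-1}v,\qquad
v\sim\Nor(0,g(x)).
\]

\subsection{Discretization}\label{sec:disc}

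As in the mixing theorem of \cite{KLSV22}, the equation for $w$ in \eqref{eq:imm}
is solved exactly, and truncation of the inner solver is not considered. That
paper treats the solution as unique. For large velocities it need not exist or be
unique, so we fix a rule.

Take $w$ to be the limit of the iteration $w\leftarrow z_1+\frac h2J_2(w)$ started
at $z_1$. We say that $\Phi_h(z)$ is defined if this limit exists and the iterates,
their limit and $z_2$ all lie in $K\times\R^k$. A proposal is rejected unless
$\Phi_{-h}(\Phi_h(z))$ is defined and equals $z$. This is the usual reversibility
check \cite{LRS19,NDD23}. The theorems do not depend on this particular rule; see
the remark at the end of Section~\ref{sec:mix}.

\begin{lem}\label{lem:stat}
The distribution $\pi$ is stationary for both chains.
\end{lem}

The proof is standard and is given in Appendix~\ref{app:stat}.

\section{Condition Number Independence via Cauchy Estimates}\label{sec:mix}

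Let $\pi_T$ be the distribution after $T$ steps. The following theorems hold for
both the lazy and the non-lazy chains, with absolute constants $c_0,C_0>0$.

\begin{thm}[Ideal CRHMC]\label{thm:ideal}
If $0<h\le c_0(k+L)^{-1/2}$, then the ideal chain satisfies
$\|\pi_T-\pi\|_{\TV}\le\epsilon$ for all $T\ge C_0mh^{-2}L$. With the largest such
$h$, it mixes in $O(m(k+L)L)$ steps.
\end{thm}

\begin{thm}[Discretized CRHMC]\label{thm:disc}
If $0<h\le c_0(k+L)^{-5/6}$, then the discretized chain satisfies
$\|\pi_T-\pi\|_{\TV}\le\epsilon$ for all $T\ge C_0mh^{-2}L$. With the largest such
$h$, it mixes in $O(m(k+L)^{5/3}L)$ steps.
\end{thm}

Since $k+L\le2kL$, the step sizes $h=ck^{-7/12}L^{-1/2}$ and $h=ck^{-3/2}L^{-1}$ of
\cite{KLSV22} are allowed. They give the bounds $O(mk^{7/6}L^2)$ and $O(mk^3L^3)$
stated there. Nothing is lost by taking $L\ge1$: if $\Lambda/\epsilon\le e$, then
already $\|\pi_0-\pi\|_{\TV}\le1-1/\Lambda\le\Lambda/4\le\epsilon$.

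We prove the two theorems together. Sections~\ref{sec:good}--\ref{sec:couple} show
that the transitions from nearby points overlap. Section~\ref{sec:rate} converts
this into a mixing rate.

\subsection{A good region and its local coordinates}\label{sec:good}

Add a constant to $f$ so that $\inf_Kf=0$, and set
\[
N=100(k+L),\qquad G=\{x\in K:f(x)<N\}.
\]

\begin{lem}\label{lem:good}
We have $\pi(K\setminus G)\le(\epsilon/\Lambda)^2$, and
$\|\alpha\|_{g(x)^{-1}}\le N$ for all $x\in G$.
\end{lem}

\begin{proof}
Put the origin at a minimizer of $f$ on $\overline K$. Then $f$ is linear and
$K/2\subseteq K$, so $\int_Ke^{-f/2}=2^k\int_{K/2}e^{-f}\le2^k\int_Ke^{-f}$. By
Markov's inequality, $\pi(f\ge N)\le2^ke^{-N/2}\le e^{-2L}\le(\epsilon/\Lambda)^2$.

The ellipsoid $\{y:\|y-x\|_{g(x)}<1\}$ lies in $K$. The infimum of $f$ on it,
which is $f(x)-\|\alpha\|_{g(x)^{-1}}$, is therefore nonnegative.
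\end{proof}

Fix $x_0\in G$. The \emph{local coordinates} $(x,p)$ at $x_0$, and the rescaled
step size $\tau$, are given by
\[
x\leftarrow g(x_0)^{1/2}(x-x_0),\qquad p=N^{-1/2}g(x_0)^{-1/2}v,\qquad
\tau=h\sqrt N.
\]
Keeping the same letters for the transformed data, and normalizing the $a_i$, we
have
\[
g(x)=\sum_i\frac{a_ia_i^\top}{(1+a_i^\top x)^2},\qquad\sum_ia_ia_i^\top=I,\qquad
|\alpha|\le N,\qquad p\sim\Nor\big(0,\tfrac1Ng(x)\big).
\]
Moreover $H=N\tH+\text{const}$, where $\tH=\tH_1+\tH_2$ and
\[
\tH_1=\tfrac1N\big(\alpha^\top x+\tfrac12\log\det g(x)\big),\qquad
\tH_2=\tfrac12p^\top g(x)^{-1}p.
\]
Let $\tJ_i$ and $\tJ$ be the vector fields of $\tH_i$ and $\tH$. The change of
variables carries $hJ_i$ to $\tau\tJ_i$. So a step of size $h$ for $H$ is exactly a
step of size $\tau$ for $\tH$, which we denote by $\Phi_\tau$.

\subsection{One step is holomorphic}

We now allow $x$, $p$ and $\tau$ to be complex. Give $\mathbb C^{2k}$ the norm
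$\|(x,p)\|=\max\{100|x|,|p|\}$, and let $\Omega_r$ be the open ball of radius $r$
about the origin. The next lemma is all we need to know about the barrier in this
subsection and the next.

\begin{lem}\label{lem:barrier}
For complex $|x|<1/6$, the matrices $g(x)^{-1}$, $g(x)^{1/2}$ and $\log g(x)$ are
holomorphic in $x$ and have norm at most $2$. The functions $\tH_1$ and $\tH_2$ are
holomorphic and bounded by an absolute constant on $\Omega_{16}$.
\end{lem}

\begin{proof}
The real matrix $U$ with rows $a_i^\top$ has orthonormal columns. In particular
$|a_i^\top x|<1/6$. Therefore
\[
\|g(x)-I\|=\big\|U^\top\operatorname{Diag}\big((1+a_i^\top x)^{-2}-1\big)U\big\|
\le(5/6)^{-2}-1<\tfrac12 .
\]
The first claim follows by expanding in powers of $g(x)-I$. For the second, use
$|\alpha|\le N$ and $|\log\det g|=|\tr\log g|\le2k\le N$.
\end{proof}

\begin{lem}\label{lem:step}
There is an absolute constant $\tau_0\in(0,1)$ such that, for either chain,
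$\Phi_\tau(z)$ is defined and jointly holomorphic for $|\tau|<\tau_0$ and
$z\in\Omega_{10}$. On this domain,
\begin{enumerate}
\item[(a)] $\|\Phi_\tau(z)-z\|\le C|\tau|\le1$ and
$\partial_\tau\Phi_\tau(z)|_{\tau=0}=\tJ(z)$;
\item[(b)] if $z\in\Omega_9$, then $\Phi_{-\tau}(\Phi_\tau(z))=z$ and
$|\tH(\Phi_\tau(z))-\tH(z)|\le C|\tau|^3$.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:barrier} and Cauchy's inequality, $\tJ_1$ and $\tJ_2$ are bounded
by $C$ and $C$-Lipschitz on $\Omega_{15}$. For the flow, everything then follows
from Picard iteration and conservation of energy.

For the integrator, let $\tau_0$ be small and $z_1\in\Omega_{14}$. Then
$w\mapsto z_1+\frac\tau2\tJ_2(w)$ is a $\frac12$-contraction of the closed unit ball
about $z_1$. Its iterates are holomorphic in $(\tau,z_1)$ and converge uniformly, so
the fixed point is holomorphic too. Each of the three substeps
$z\to z_1\to z_2\to\Phi_\tau(z)$ moves the point by at most $C|\tau|$. Their
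first-order terms add up to $\frac12\tJ_1+\tJ_2+\frac12\tJ_1=\tJ$. This proves (a).

Each substep is undone by the same substep with $-\tau$. For the outer two, this
is because $\tJ_1$ depends only on $x$ and moves only $p$. For the middle one, it is
because $w=z_2-\frac\tau2\tJ_2(w)$ and the fixed point in the unit ball about $z_2$
is unique. Hence $\Phi_{-\tau}(\Phi_\tau(z))=z$.

Finally, $E(\tau,z)=\tH(\Phi_\tau(z))-\tH(z)$ is holomorphic and bounded by $C$.
Since $\tH$ has derivative zero along $\tJ$, part (a) gives
$E(\tau,z)=\tau^2E_2(z)+O(\tau^3)$ for some holomorphic $E_2$. For $z\in\Omega_9$,
\[
0=E(\tau,z)+E(-\tau,\Phi_\tau(z))=2\tau^2E_2(z)+O(\tau^3).
\]
So $E(\cdot,z)$ vanishes to order three at $0$, and the Schwarz lemma gives
$|E(\tau,z)|\le C|\tau|^3$.
\end{proof}

\subsection{One-step coupling}\label{sec:couple}

We need a standard estimate for perturbed Gaussians, of the kind used in
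\cite{BE23}.

\begin{lem}\label{lem:gauss}
Let $u\sim\Nor(0,I_k/N)$ with $N\ge k$. Suppose that $\xi:\R^k\to\R^k$ is
$\eta$-Lipschitz and $|\xi|\le\eta$, where $\eta\le1/2$. Then the laws of $u+\xi(u)$
and $u$ are within $\eta\sqrt N$ in total variation.
\end{lem}

\begin{proof}
The map $u\mapsto u+\xi(u)$ is a bi-Lipschitz bijection. By a change of variables,
the relative entropy of the first law with respect to the second is
\[
\E\big[\tfrac N2|\xi|^2+Nu^\top\xi-\log\det(I+D\xi)\big].
\]
Integration by parts gives $\E[Nu^\top\xi]=\E\tr D\xi$. Also
$\tr M-\log\det(I+M)\le k\|M\|^2$ when $\|M\|\le1/2$, by the series for the
logarithm. The relative entropy is thus at most $(N/2+k)\eta^2\le2N\eta^2$. Apply
Pinsker's inequality.
\end{proof}

Let $P_x$ denote the distribution after one step from $x$.

\begin{lem}\label{lem:couple}
Let $c_0$ be a small enough absolute constant, and let $h$ be as in
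Theorem~\ref{thm:ideal} or Theorem~\ref{thm:disc}, respectively. If $x_0\in G$ and
$\|y-x_0\|_{g(x_0)}\le c_0h$, then the non-lazy chain satisfies
$\|P_{x_0}-P_y\|_{\TV}\le1/2$.
\end{lem}

\begin{proof}
Use the local coordinates at $x_0$, and write $p=g(x)^{1/2}u$. At every real
starting point, $u\sim\Nor(0,I/N)$. For complex $|\tau|<\tau_0$ and
$(x,u)\in\Omega_5$, write the position of $\Phi_\tau(x,g(x)^{1/2}u)$ as
\[
x+\tau\big(u+R(\tau,x,u)\big).
\]
By Lemma~\ref{lem:step}(a), $R$ is holomorphic and bounded by $C$, and
$R(0,x,u)=g(x)^{-1/2}u-u$. In particular $R(0,0,u)=0$, so the Schwarz lemma in
$(\tau,x)$ gives $|R|\le C(|\tau|+|x|)$. By Cauchy's inequality, on $\Omega_4$ the
function $R$ is $C$-Lipschitz in $x$ and $C(|\tau|+|x|)$-Lipschitz in $u$.

Now fix $\tau=h\sqrt N\le10c_0$, and note that $|y|\le c_0\tau/\sqrt N$. The step
from $y$ with input $u+\xi$ and the step from $0$ with input $u$ reach the same
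position exactly when
\begin{equation}\label{eq:meet}
\xi=-y/\tau+R(\tau,0,u)-R(\tau,y,u+\xi).
\end{equation}
Let $\eta=1/(10\sqrt N)$, and let $u$ be complex with $|u|<3$. If $c_0$ is small,
the right side of \eqref{eq:meet} is $\frac12$-Lipschitz in $\xi$ on $|\xi|\le\eta$.
At $\xi=0$ its norm is at most $|y|/\tau+C|y|\le\eta/2$. It is therefore a
contraction of the ball $|\xi|\le\eta$. Its fixed point $\xi(u)$ is a uniform limit
of iterates from $0$, so it is holomorphic in $u$ and real for real $u$. Since
$|\xi(u)|\le\eta$ on $|u|<3$, Cauchy's inequality shows that $\xi$ is
$\eta$-Lipschitz on $|u|\le1$.

Extend $\xi$ from the real unit ball to $\R^k$ by composing it with the
nearest-point projection onto that ball. This preserves both bounds. By
Lemma~\ref{lem:gauss}, we can couple $u,u'\sim\Nor(0,I/N)$ so that $u'=u+\xi(u)$
except with probability $1/10$. Also $\Pr(|u|>1)\le k/N\le1/100$. Use $u$ for the
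step from $0$ and $u'$ for the step from $y$. Outside the two exceptional events,
the steps reach the same position. This settles the ideal chain.

For the discretized chain, outside the same events both steps start in $\Omega_9$.
By Lemma~\ref{lem:step}(b), both pass the reversibility check, and each changes $H$
by at most
\[
CN\tau^3=Ch^3N^{5/2}\le1/10 .
\]
Each is then rejected with probability at most $1/10$. In total, the coupling fails
with probability at most $0.1+0.01+0.2<1/2$.
\end{proof}

\subsection{Convergence rate of ideal and discretized CRHMC}\label{sec:rate}

It remains to combine overlap with isoperimetry, following Lov\'asz and Simonovits
\cite{LS93}. We run Cheeger's argument \cite{LaSo88} on the decrease of variance in
one step, in the spirit of \cite{Mih89,Fil91}, because this form needs no laziness.
Below, $d_G$ is the cross-ratio distance of $G$ (Appendix~\ref{app:not}).

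\begin{lem}\label{lem:mix}
Let $P$ be a Markov kernel with stationary distribution $\pi$, and let $0<\psi\le1$.
Suppose that $\|P_x-P_y\|_{\TV}\le3/4$ whenever $x,y\in G$ and $d_G(x,y)<\psi$. Then
\[
\chi^2(\pi_T\,\|\,\pi)\le\Lambda^2\big(\pi(K\setminus G)+e^{-c\psi^2T}\big).
\]
\end{lem}

\begin{proof}
Let $\mu=\pi(\cdot\mid G)$, $X\sim\mu$ and $Y\sim P_X$.

\emph{Sets.} Given measurable $S\subseteq G$ and $S'\subseteq K$, let
$q=\Pr[1_S(X)\ne1_{S'}(Y)]$. Split $G$ into
\[
S_1=\{x\in S:P_x(S')>\tfrac78\},\qquad
S_2=\{x\in G\setminus S:P_x(S')<\tfrac18\},
\]
and the remainder $S_3$. Then $\mu(S_3)\le8q$, and $d_G(S_1,S_2)\ge\psi$ by
hypothesis. The isoperimetric inequality \eqref{eq:iso} gives
\[
\mu(S)\mu(G\setminus S)\le\mu(S_1)\mu(S_2)+\mu(S_3)\le2\mu(S_3)/\psi\le16q/\psi .
\]
Hence $q\ge\frac\psi{32}\min\{\mu(S),\mu(G\setminus S)\}$.

\emph{Functions.} Let $a,b$ be bounded functions on $K$, and suppose that $a$ has
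median $0$ under $\mu$. Put $V=\E a(X)^2$ and $D=\E(a(X)-b(Y))^2$. Apply the last
inequality to $S=\{a|a|>t\}\cap G$ and $S'=\{b|b|>t\}$, and integrate over $t\in\R$.
This gives
\[
\tfrac\psi{32}V\le\E\Big|\,a(X)|a(X)|-b(Y)|b(Y)|\,\Big|\le2\sqrt{VD}+D,
\]
where the second step uses $\big|s|s|-t|t|\big|\le2|s||s-t|+(s-t)^2$. It follows
that $D\ge c\psi^2V$, with $c=96^{-2}$.

\emph{Densities.} Let $\rho_t=d\pi_t/d\pi$, which takes values in $[0,\Lambda]$, and
let $\chi_t=\operatorname{Var}_\pi\rho_t=\chi^2(\pi_t\,\|\,\pi)$. For $X'\sim\pi$ and
$Y'\sim P_{X'}$, stationarity gives $\rho_{t+1}(Y')=\E[\rho_t(X')\mid Y']$. Let
$\theta\in[0,\Lambda]$ be a median of $\rho_t$ under $\mu$, and take
$a=\rho_t-\theta$ and $b=\rho_{t+1}-\theta$ above. Then
\[
\chi_t-\chi_{t+1}=\E\big(\rho_t(X')-\rho_{t+1}(Y')\big)^2\ge\pi(G)D
\ge c\psi^2\pi(G)V\ge c\psi^2\big(\chi_t-\Lambda^2\pi(K\setminus G)\big).
\]
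The last step holds because
$\chi_t\le\E_\pi(\rho_t-\theta)^2\le\pi(G)V+\Lambda^2\pi(K\setminus G)$. Iterate,
starting from $\chi_0\le\Lambda^2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:ideal} and~\ref{thm:disc}]
Let $x\ne y\in G$ and $d=d_G(x,y)$. By the definition of the cross-ratio, both ends
of the chord of $G$ through $x$ and $y$ are at distance at least $|y-x|/d$ from $x$.
So $x\pm(y-x)/d\in\overline K$, which means that
$|a_i^\top(y-x)|\le d\,(a_i^\top x-b_i)$ for every $i$. Therefore
$\|y-x\|_{g(x)}\le d\sqrt m$.

Put $\psi=c_0h/\sqrt m$. By Lemma~\ref{lem:couple}, $d_G(x,y)<\psi$ implies
$\|P_x-P_y\|_{\TV}\le1/2$ for the non-lazy chain, and hence
$\|P_x-P_y\|_{\TV}\le3/4$ for the lazy one. Lemmas~\ref{lem:stat},
\ref{lem:good} and~\ref{lem:mix} now give
\[
4\|\pi_T-\pi\|_{\TV}^2\le\chi^2(\pi_T\,\|\,\pi)
\le\epsilon^2+\Lambda^2e^{-cc_0^2h^2T/m}\le2\epsilon^2
\]
as soon as $T\ge C_0mh^{-2}L$.
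\end{proof}

\begin{rem*}
The rule of Section~\ref{sec:disc} enters the proof only through stationarity and
through Lemma~\ref{lem:step}. In the region of that lemma, the equation for $w$ has
exactly one solution in the unit ball about $z_1$. Theorem~\ref{thm:disc} thus holds
for every way of handling \eqref{eq:imm} that preserves $\pi$ and proposes this
solution there.
\end{rem*}

\appendix

\section{Stationarity of CRHMC}\label{app:stat}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
Under the density proportional to $e^{-H}$, we have $x\sim\pi$ and
$v\mid x\sim\Nor(0,g(x))$. So it suffices to show that each update preserves
$e^{-H}$, up to the sign of the final velocity.

\emph{Ideal chain.} On the bounded set $K$, the least eigenvalue of $g$ is bounded
away from zero, while the largest tends to infinity at $\partial K$. Hence the
sublevel sets of $H$ are compact, and the flow exists for all time. It preserves
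$H$ and, by Liouville's theorem, volume.

\emph{Discretized chain.} Let $\sigma(x,v)=(x,-v)$. Since each $H_i$ is even in $v$,
we have $\Phi_h\sigma=\sigma\Phi_{-h}$, with equal domains. So $\Psi=\sigma\Phi_h$ is
an involution of the Borel set $\mathcal D$ of points that pass the reversibility
check.

We claim that $\Psi$ preserves volume. The outer substeps in \eqref{eq:imm} are
shears, so only the middle one needs attention. As $z$ ranges over $\mathcal D$, each
of $z,z_1,w,z_2$ determines the others. Thus, for a Borel subset of $\mathcal D$, the
corresponding sets of points $z_1$ and $z_2$ are the images of one Borel set of
midpoints under the injective maps $w\mapsto w\mp\frac h2J_2(w)$. Now
$DJ_2=\Sigma S$, with $\Sigma$ skew-symmetric and $S=\nabla^2H_2$ symmetric, and
\[
\det(I+t\Sigma S)=\det(I-tS\Sigma)=\det(I-t\Sigma S).
\]
The two maps therefore have the same Jacobian determinant, and by the area formula
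the two images have the same volume.

Finally, the accepted mass at $z\in\mathcal D$ has density
$\min\{e^{-H(z)},e^{-H(\Psi z)}\}$, which is invariant under $\Psi$. The rejected
mass does not move. So the filtered move $z\mapsto\Psi z$ preserves $e^{-H}$.
\end{proof}

\section{Notation and Quoted Facts}\label{app:not}

\paragraph{Notation.}
The letters $c$ and $C$ denote positive absolute constants that may change from line
to line. They do not depend on $c_0$, which is chosen afterwards. We write $|\cdot|$
for the Euclidean norm of a real or complex vector, $\|M\|$ for the operator norm,
and $\|x\|_M=(x^\top Mx)^{1/2}$. Transposition never includes complex conjugation.

\paragraph{Cauchy's inequality and the Schwarz lemma.}
Let $F$ be a holomorphic map from the open ball of radius $r$ about $0$ in one
finite-dimensional complex normed space into another, with $\|F\|\le M$. Then $F$ is
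$M/(r-r')$-Lipschitz on the ball of radius $r'<r$. If $F$ vanishes to order $j$ at
$0$, then $\|F(z)\|\le M(\|z\|/r)^j$. Both statements reduce to one variable by
restricting to a complex line and applying a linear functional of norm one. This is
why they do not involve the dimension.

\paragraph{Cross-ratio isoperimetry.}
Let $G$ be a bounded open convex set. For distinct $x,y\in G$, let $x',y'$ be the
ends of the chord through them, in the order $x',x,y,y'$. Define
\[
d_G(x,y)=\frac{|x-y|\,|x'-y'|}{|x'-x|\,|y-y'|},\qquad
d_G(S_1,S_2)=\inf_{x\in S_1,\,y\in S_2}d_G(x,y).
\]
Lov\'asz and Vempala \cite[Theorem 2.5]{LV07} proved that, for every probability
measure $\mu$ on $G$ with a logconcave density and every measurable partition
$G=S_1\cup S_2\cup S_3$,
\begin{equation}\label{eq:iso}
\mu(S_3)\ge d_G(S_1,S_2)\,\mu(S_1)\,\mu(S_2).
\end{equation}

\end{document}
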